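# Pairwise Training for Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust federated learning seeks an accurate predictor although $f$ of the $n$ workers are adversarial. Its theory bounds gradient norms under the assumption that honest workers are similar. It says little about the highly heterogeneous settings where adaptive clipping has been observed to preserve accuracy. We determine the accuracy that can be reached efficiently with no similarity assumption. We show that any training algorithm that succeeds on clean data can be made robust, as a black box and with polynomial overhead, by running it on *pairs* of workers.

For every efficiently learnable class, a first method is optimal up to a factor of two for each profile of local input distributions. It has no error floor when $f+1$ honest workers cover every region of the input space. A second method attains the exact minimax test error, $\frac{f}{2(n-f)}$, and tolerates noisy labels. Neither method needs to know $f$. Both output an ensemble, and the corresponding guarantee for a single model is NP-hard already for halfspaces.

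## 1 Introduction

In federated learning, a server builds a predictor from data held by $n$ workers. Up to $f$ of them may be adversarial, or *Byzantine*. The usual defense, Robust-DGD, replaces the average in distributed gradient descent with a robust aggregation rule (Blanchard et al., 2017; Yin et al., 2018; Karimireddy et al., 2022; Allouah et al., 2023a). Its analysis assumes that the variance of the honest gradients is at most $G^2$ plus $B^2$ times the squared norm of their mean. Under this assumption alone, no bound on the stationarity error is possible once $f/n\ge 1/(2+B^2)$ (Allouah et al., 2023b).

Allouah et al. (2025) gave evidence that this theory is too pessimistic. They split MNIST among ten honest workers, with roughly one class each. A single adversary drives the accuracy of standard robust methods down to about 15%, whereas Adaptive Robust Clipping (ARC) keeps it above 85%. Moreover, as the initialization worsens, ARC fails at about the same point as training without adversaries.

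Their analysis does not account for these accuracies. It concerns gradient norms, and beyond the breakdown point its bound exceeds the squared gradient norm at the initial model. The experiments raise a broader question: *whenever training succeeds without adversaries, can it be made to succeed with them, and at what cost in accuracy?*

The main obstacle is computational. Training on every candidate set of honest workers takes exponential time. Minimizing the error on the pooled, corrupted data is NP-hard even for classes that are easy to learn from clean data. We avoid both by showing that models trained on two workers at a time suffice to build one predictor for all.

**Main results & contributions.** Comparisons to prior work appear in Section 5.

*(1) Near-optimal error for every heterogeneity profile.* We identify the *exclusive mass*, the largest share of the honest data that only $f$ workers can see, as the price of robustness. For every efficiently PAC-learnable class, *Pairwise Agreement* attains this error in polynomial time (Theorem 3.3). For each profile of input distributions, no method that works for all classes can do better than half of it (Lemma 2.3).

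*(2) Exact minimax error.* For the same classes, *Pairwise Boosting* attains test error $\frac{f}{2(n-f)}+\varepsilon$ in polynomial time, for all $f<n/2$ and all local distributions (Theorem 4.3). The constant is optimal even with unlimited data and computation. The result covers, for instance, halfspaces without a margin and parities.

*(3) Noisy labels.* With noise, the previous bound grows by a constant times the base learner's own benchmark. For binary labels, that benchmark is preserved with factor one at an additive cost of $\frac f{n-f}$, under the classification, squared and cross-entropy losses (Theorem 4.4). This cost is exactly optimal for the squared loss. The model need not be convex or smooth.

## 2 Problem Statement and Relevant Background

Let $\mathcal H\subseteq[n]$ be the unknown set of honest workers, with $n\ge2$ and $m:=|\mathcal H|=n-f>f$. Honest worker $i$ can draw independent examples from a distribution $\mathcal D_i$ on $\mathcal X\times\mathcal Y$, where $|\mathcal Y|=K\ge2$. Let $\mu_i$ be its input marginal, and write $\mu_S:=\sum_{i\in S}\mu_i$ and $\mathcal D_{\mathcal H}:=\frac1m\sum_{i\in\mathcal H}\mathcal D_i$. Adversarial workers may collude, see everything drawn so far, and send arbitrary messages.

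The server outputs one predictor $\hat h$. At test time it receives an input $x$ and is not told which worker produced it. For a loss $\ell\ge0$, the risks are

$$\mathcal L_i(h):=\mathbb E_{(x,y)\sim\mathcal D_i}\,\ell(h(x),y),\qquad \mathcal L_{\mathcal H}(h):=\frac1m\sum_{i\in\mathcal H}\mathcal L_i(h).$$

By default, $\ell(a,y)=\mathbf 1\{a\ne y\}$. The risk of a randomized predictor is averaged over its randomness. Our only assumption is that training works on clean data.

**Definition 2.1.** Let $c:\mathcal X\times\mathcal Y\to[0,\infty)$ and $\eta\ge0$. A *base learner* is *$(c,\eta)$-accurate* if the following holds for every $\nu>0$ and every distribution $\mathcal D$ with a bounded density with respect to $\mathcal D_{\mathcal H}$. From a number of examples of $\mathcal D$ that does not depend on $\mathcal D$, it returns, with probability at least $1-\nu$, a deterministic predictor $h$ such that

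$$\mathbb E_{\mathcal D}\,\ell(h(x),y)\le\mathbb E_{\mathcal D}\,c(x,y)+\eta .$$

We write $\mathrm{opt}:=\mathbb E_{\mathcal D_{\mathcal H}}c(x,y)$.

The function $c$ is unknown to our algorithms. It may be the loss of the best model in a class, or a surrogate such as that model's hinge loss. In the *realizable* case, honest labels are $h^*(x)$ for some $h^*$ in a known class. A PAC learner for that class is then $(0,\eta)$-accurate for any requested $\eta>0$.

Two workers can run the base learner by sending examples to the server or through a non-robust distributed protocol. If both are honest, the run is faithful. Otherwise it yields an arbitrary predictor, whose size and evaluation time the server limits to those of a faithful output.

We say that a method has *polynomial overhead* if its total cost, and the cost of evaluating $\hat h$, are polynomial in $n$, $K$, $1/\varepsilon$, $\log(1/\nu)$, and the costs of running the base learner and evaluating its outputs. Operations on real numbers have unit cost.

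The next quantity measures heterogeneity. It appears in our bounds and is never assumed to be small.

**Definition 2.2.** For $M\ge0$, the *exclusive mass* is

$$U_M:=\frac1m\ \max_{A\subseteq\mathcal H,\ |A|\le f}\ \sup_{E\subseteq\mathcal X}\ \big(\mu_A(E)-M\,\mu_{\mathcal H\setminus A}(E)\big),$$

where $E$ ranges over measurable sets. It is non-increasing in $M$, and $0\le U_M\le f/m$.

**General limitations on robustness.** Adversaries can copy the inputs of $f$ honest workers and change the labels wherever no other worker can check them.

**Lemma 2.3.** *Fix $m$ input distributions and an integer $s$. There is a class of two classifiers with the following property. Every algorithm in which each worker draws at most $s$ examples has*

$$\mathbb E\,\mathcal L_{\mathcal H}(\hat h)\ge\tfrac b2\,U_{fs}$$

*on some realizable instance whose honest workers have these input distributions. Here $b=1$ for the classification error. With labels $\pm1$, $b=2$ for the squared loss and $b=2\ln2$ for the cross-entropy.*

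*If $f$ of the distributions are concentrated on a set that is null for the others, the bound is $\frac b2\cdot\frac f{n-f}$, even with unlimited samples.*

## 3 Pairwise Agreement and its Properties

We first explain why the output should not be a single model of the base class. The following is a direct consequence of a theorem of Feldman et al. (2012).

**Lemma 3.1.** *Fix $\xi\in(0,1/6]$ and let $f=\lfloor\xi n\rfloor$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm that outputs a halfspace guarantees $\mathbb E\,\mathcal L_{\mathcal H}(\hat h)\le\frac12-3\xi$. This holds even when a conjunction labels all honest data.*

The lemma applies to Robust-DGD on a linear model, with any efficient aggregation and clipping rule.

**Description of Pairwise Agreement.** Algorithm 1 trains one model per pair of workers and discards pairs that dispute their model. It then combines the remaining models separately at each input.

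> **Algorithm 1: Pairwise Agreement**
>
> **Input:** $\varepsilon\in(0,1]$. Set $\eta=\varepsilon/(4n)$.
>
> 1. For all $i\le j$, workers $i$ and $j$ train $h_{ij}=h_{ji}$ to accuracy $\eta$ on $\frac12(\mathcal D_i+\mathcal D_j)$.
> 2. Using fresh examples, worker $i$ estimates every $\mathcal L_i(h_{ij})$ to within $\eta$. It *vetoes* $h_{ij}$ if the estimate exceeds $3\eta$.
> 3. The server sets $S=[n]$. While there are $i,j\in S$, possibly equal, such that $h_{ij}$ was vetoed by $i$ or $j$, it removes $i$ and $j$ from $S$.
>
> **Output:** Call $i\in S$ *unanimous* at $x$ if the labels $h_{ij}(x)$, $j\in S$, all coincide. Let $\hat h(x)$ be the label of the first unanimous worker, or a default label if there is none.

The surviving workers need not be jointly consistent with any model in the class, and the server cannot tell whose data $x$ resembles. The next property shows that neither fact matters.

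**Lemma 3.2 (Agreement).** *If some $i\in S$ has $h_{ij}(x)=y$ for all $j\in S$, then $\hat h(x)=y$.*

**Robustness guarantee.**

**Theorem 3.3.** *Consider the realizable case, with a PAC learner as base learner. Algorithm 1 has polynomial overhead, and with probability at least $1-\nu$ both of the following hold.*

1. *All but at most $f$ honest workers $i$ have $\mathcal L_i(\hat h)\le\varepsilon$.*
2. *For every $M\ge0$, we have $\mathcal L_{\mathcal H}(\hat h)\le U_M+(1+M)\varepsilon$.*

Proofs for Sections 2 and 3 are in Appendix B. Taking $M=fs$ and replacing $\varepsilon$ by $\varepsilon/(1+fs)$ gives error $U_{fs}+\varepsilon$ at a cost polynomial in $s$. Thus, for every profile of input distributions, Algorithm 1 is within a factor of two of the best class-independent guarantee achievable with $s$ examples per worker.

**Exact learning under label skew.** Suppose that $\mu_i=\sum_k\pi_{ik}P_k$, where $P_k$ is the input distribution of class $k$. Suppose also that each class has $\pi_{ik}\ge\pi_0>0$ for at least $f+1$ honest workers. For $|A|\le f$ we then have

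$$\mu_A\le f\sum_kP_k\le\frac f{\pi_0}\,\mu_{\mathcal H\setminus A}.$$

Hence $U_{f/\pi_0}=0$, and the test error can be made arbitrarily small, however different the local gradients are.

## 4 Improved Guarantee with Pairwise Boosting

Algorithm 1 loses a factor of two in the worst case, and its analysis multiplies the error of the base learner by $n$. We now remove both losses.

### 4.1 Description of Pairwise Boosting

The server maintains, for each input $x$, a distribution $p(x)$ on $[n]\times\mathcal Y$ with positive entries. It is a guess of which worker produced $x$ and with which label. For such a distribution $p$, denote the marginals by

$$q_j:=\sum_yp(j,y),\qquad \bar p_y:=\sum_jp(j,y).$$

The guess is improved until it passes two kinds of tests.

**Definition 4.1.** Let $\ell$ take values in $[0,\Lambda]$, with $\Lambda\ge1$. A *scheme* consists of the following efficiently computable objects:

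- at most $n^2$ *tasks* $\tau$, each with a set $I_\tau$ of one or two workers and a weight $w_\tau(p,i,y)\in[0,1]$ that vanishes for $i\notin I_\tau$;
- a *target* $\lambda(p,y)\in[0,\Lambda]$;
- a symmetric $n\times n$ *influence matrix* $V(p,i,y)$ with $0\preceq V\preceq\Lambda I$.

For every $p$, every task $\tau$ and every prediction $a$, they must satisfy

$$\sum_{i,y}p(i,y)\,w_\tau(p,i,y)\,\big(\lambda(p,y)-\ell(a,y)\big)\le0, \tag{1}$$

$$\sum_{i,y}p(i,y)\,V(p,i,y)\preceq\operatorname{diag}(q). \tag{2}$$

If the guess were correct, (1) would prevent any model from beating the target on a task, and (2) would bound the total influence by $I$. A violation therefore shows how to improve the guess.

Below, $\mathbb E_i$ denotes expectation over $(x,y)\sim\mathcal D_i$, with the scheme evaluated at $(p(x),i,y)$ for the current guess. The vectors $e_i$ form the standard basis of $\mathbb R^n$.

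> **Algorithm 2: Pairwise Boosting**
>
> **Input:** a scheme and $\delta\in(0,1]$. Set $\gamma=\delta/(2n\Lambda^2)$, and let $p_1(x)$ be uniform.
>
> **For** $t=1,2,\dots$, with current guess $p_t$:
>
> 1. For each task $\tau$, the workers in $I_\tau$ train $h_\tau$ on the distribution proportional to $\sum_{i\in I_\tau}w_\tau(p_t(x),i,y)\,\mathcal D_i(dx,dy)$.
> 2. Using fresh examples, worker $i$ reports an estimate $\hat V_i$ of $\mathbb E_iV$. For each task with $i\in I_\tau$, it reports an estimate $\hat g_{\tau,i}$ of $\mathbb E_i[w_\tau(\lambda-\ell(h_\tau(x),y))]$. For other tasks, $\hat g_{\tau,i}:=0$.
> 3. The server *mutes* any worker whose report is missing or violates $|\hat g_{\tau,i}|\le\Lambda$ or $0\preceq\hat V_i\preceq\Lambda I$. From the moment a worker is muted, the server uses $\hat g_{\tau,i}=0$ and $\hat V_i=e_ie_i^\top$ for it.
> 4. The server looks for a failed test.
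>    - If some $\tau$ has $\sum_i\hat g_{\tau,i}>\delta$, set $\psi_t(x,i,y)=w_\tau\cdot(\lambda-\ell(h_\tau(x),y))$ and $r_{t,i}=\hat g_{\tau,i}$.
>    - Otherwise, if some unit vector $v$ has $\sum_iv^\top\hat V_iv>1+\delta$, set $\psi_t(x,i,y)=v^\top Vv-v_i^2$ and $r_{t,i}=v^\top\hat V_iv-v_i^2$.
>    - Otherwise, stop and **output** $p_t$.
> 5. Set $p_{t+1}(x)(i,y)\propto p_t(x)(i,y)\,e^{\gamma\psi_t(x,i,y)}$.
> 6. Mute every worker with $\sum_{t'\le t}r_{t',i}>C_t$, where $C_t:=\frac{\ln(nK)}\gamma+\frac{t\delta}{2n}$.

Step 6 caps each worker's cumulative report at a level that honest workers do not exceed. This prevents the adversaries from keeping the algorithm running forever. Call a task *honest* if $I_\tau\subseteq\mathcal H$.

**Lemma 4.2 (Bounded influence).** *Algorithm 2 stops within $T:=\lceil6n^2\Lambda^2\ln(nK)/\delta^2\rceil$ rounds. If the base learner is $(c,\eta)$-accurate, then with probability at least $1-\nu$ the output satisfies*

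$$\sum_{i\in I_\tau}\mathbb E_i\big[w_\tau\,(\lambda-c-\eta)\big]\le2\delta\quad\text{for every honest task }\tau, \tag{3}$$

$$\sum_{i\in\mathcal H}\mathbb E_iV\preceq(1+2\delta)I. \tag{4}$$

### 4.2 Improvement of learning guarantees

Inequality (3) controls the loss due to confusion between honest workers. Inequality (4) controls the loss due to attributing honest inputs to adversaries. Two choices of scheme give the following results, proved in Appendix C. In both, $\varepsilon\in(0,1]$.

**Theorem 4.3.** *Suppose the base learner is $(c,\eta)$-accurate for the classification error, with a constant $\eta<1/2$. With polynomial overhead, Algorithm 2 yields a randomized classifier such that, with probability at least $1-\nu$,*

$$\mathcal L_{\mathcal H}(\hat h)\le\frac{f}{2(n-f)}+\frac{6\,\mathrm{opt}}{1-2\eta}+\varepsilon .$$

In the realizable case, $\mathrm{opt}=0$. Hence *every class that is PAC learnable in polynomial time is learnable in polynomial time to error $\frac f{2(n-f)}+\varepsilon$, with $f$ adversarial workers and arbitrary heterogeneity*. By Lemma 2.3, the leading term cannot be reduced. A weak base learner suffices, since $\eta$ only has to stay below $1/2$.

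**Theorem 4.4.** *Let $\mathcal Y=\{-1,+1\}$, and let $\ell$ be the classification error, the squared loss or the cross-entropy. Suppose the base learner is $(c,\eta)$-accurate for $\ell$. With polynomial overhead, Algorithm 2 yields a deterministic predictor such that, with probability at least $1-\nu$,*

$$\mathcal L_{\mathcal H}(\hat h)\le\mathrm{opt}+\eta+\frac f{n-f}+\varepsilon .$$

The term $\mathrm{opt}+\eta$ is what the base learner would guarantee if it were told $\mathcal H$. By Lemma 2.3, the additional term is exactly optimal for the squared loss. It is within factors $1/\ln2$ and $2$ of optimal for the cross-entropy and the classification error.

**Influence of model initialization and data heterogeneity.** The initialization, architecture and optimizer enter only through Definition 2.1. They matter for robustness only insofar as they matter for training on clean, reweighted data. This gives a general counterpart to the observation that ARC tracks adversary-free training.

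With ten honest workers, realizable labels and $f=1,2,3$, Theorem 4.3 gives accuracies arbitrarily close to 95%, 90% and 85% against every attack. These figures are conditional on Definition 2.1. We have not run experiments.

**Practical scope.** The polynomial overhead is large, especially for Algorithm 2. Each worker must also hold enough examples, polynomially many in $n$ and in the base learner's sample size. Some requirement on local data is to be expected. With one example per worker, the problem includes learning parities with noise, for which no polynomial-time algorithm is known (Blum et al., 2003).

## 5 Related Work

Guarantees for robust gradient methods depend on a bound on gradient dissimilarity (Karimireddy et al., 2022; Allouah et al., 2023a,b, 2025). This includes recent accelerated and stochastic analyses (Gaucher et al., 2026; Ruan et al., 2026). Toso et al. (2026) derive such bounds from a statistical model of regression. The lower bounds in this literature concern a returned parameter vector, so they do not conflict with our bounds on the risk of an ensemble.

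The closest model is that of Qiao (2018), with heterogeneous users, a common target and adversarial users. That work gives each user a personal classifier, and notes that one shared classifier cannot be accurate for all honest users. Its main algorithm searches over subsets of users for joint consistency, a task it relates to finding cliques in a conflict graph. Theorem 3.3 shows that pairwise consistency suffices for a shared classifier that serves all but $f$ honest users. Other work on untrusted sources uses a trusted reference sample (Konstantinov and Lampert, 2019) or a common clean distribution (Konstantinov et al., 2020).

The constant in Theorem 4.3 is known from centralized learning with malicious noise (Kearns and Li, 1993; Cesa-Bianchi et al., 1999), and Lemma 2.3 uses the standard two-scenario argument. Blanc (2026) shows that randomized hypotheses attain this constant for all VC classes, and Klivans et al. (2026) obtain optimal error under bounded contamination. Their general algorithms call an empirical risk minimization oracle, which is NP-hard to implement for halfspaces. Ours need the learner to succeed only on honest data, by using the grouping of examples into workers. To our knowledge, no such reduction was known under arbitrary heterogeneity.

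Several ingredients have precedents. Removing both parties to a dispute is *player elimination* (Hirt et al., 2000). Combining pair models is familiar from one-versus-one classification (Hastie and Tibshirani, 1998). Weighting predictors by the probable source of an input appears in Mansour et al. (2008). The update in Algorithm 2 follows the boosting approach to multicalibration (Hébert-Johnson et al., 2018), which Gopalan et al. (2022) connected to loss minimization.

## 6 Conclusion & Discussion

Efficient learnability survives Byzantine workers under arbitrary heterogeneity. In the realizable case, the worst-case cost in test error is exactly $\frac f{2(n-f)}$. For a given profile of local inputs, it is the exclusive mass up to a factor of two. Neither quantity involves gradient dissimilarity.

**Future direction.** It remains open to preserve the base learner's benchmark with factor one for many classes at a cost polynomial in $K$. Another question is whether one method can attain the bounds of Theorems 3.3 and 4.3 simultaneously. For practice, the main issue is how far the number of pair models can be reduced.

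## A Additional Details on the Algorithms

### A.1 Sampling and estimation

Every training or estimation step uses fresh examples, drawn after the functions involved have been fixed. The bounds below therefore hold conditionally on the past, whatever the adversaries have done.

**Algorithm 1.** Run the base learner with failure probability $\nu/(2n^2)$. By Hoeffding's inequality, $O(\eta^{-2}\log(n/\nu))$ validation examples per worker make all honest estimates accurate to within $\eta$, except with probability $\nu/2$. Thus, with probability at least $1-\nu$, all runs by honest pairs succeed and all honest estimates are accurate. Call this event $\mathcal G_1$.

**Algorithm 2.** Let $\nu'=\nu/(3n^2T)$, and let $s$ be the base learner's sample size for failure probability $\nu'$.

To sample for task $\tau$, choose $i\in I_\tau$ uniformly, draw from $\mathcal D_i$, and accept with probability $w_\tau$. Make $\lceil16\Lambda(s+\ln(1/\nu'))/\delta\rceil$ trials and train on the first $s$ accepted examples. If there are fewer than $s$, use a default predictor.

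Call an honest task *heavy* if $\sum_{i\in I_\tau}\mathbb E_iw_\tau\ge\delta/\Lambda$. Its acceptance probability is then at least $\delta/(2\Lambda)$. By a Chernoff bound, sampling fails with probability at most $\nu'$. Given success, the examples are independent and follow the distribution in Step 1, which has a bounded density with respect to $\mathcal D_{\mathcal H}$.

In Step 2, each worker reports empirical averages over $O(n^4\Lambda^2\delta^{-2}\log(n/\nu'))$ examples. Such averages always pass Step 3. Except with probability $\nu'$, all of a worker's scalars and matrix entries are accurate to within $\delta/(4n^2)$.

A union bound over $T$ rounds gives an event $\mathcal G_2$, of probability at least $1-\nu$, on which both of the following hold in every round:

- **(a)** Every heavy honest task satisfies $\sum_{i\in I_\tau}\mathbb E_i[w_\tau\,\ell(h_\tau(x),y)]\le\sum_{i\in I_\tau}\mathbb E_i[w_\tau(c+\eta)]$.
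- **(b)** Every honest report is accurate to within $\delta/(4n)$, in operator norm for matrices.

### A.2 Computational complexity

Algorithm 1 makes $n(n+1)/2$ calls to the base learner, and its output evaluates at most that many models.

Algorithm 2 makes at most $n^2T$ calls. The function $p_t$ is stored as the list of past tests, each being a task with its model, or a vector $v$. To evaluate $p_t(x)$, replay the updates at $x$. This takes fewer than $T$ model evaluations and $T\cdot\mathrm{poly}(n,K)$ further operations. Symmetric Gaussian elimination on $(1+\delta)I-\sum_i\hat V_i$ finds $v$, or shows that none exists, in $O(n^3)$ operations.

## B Proofs for Results in Sections 2 and 3

### B.1 Proof of Lemma 2.3

Index the given distributions by a set $\mathcal H_0$ of $m$ workers. Choose $A$ and $E$ attaining $U_{fs}$. The supremum over $E$ is attained by the Hahn decomposition. We may take $|A|=f$, since enlarging $A$ does not decrease the expression. Let $h_0$ be a constant classifier, and let $h_1$ differ from it exactly on $E$.

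Give the other $f$ workers, forming a set $A'$, copies of the input distributions of $A$. Workers in $A$ label with $h_0$, workers in $A'$ label with $h_1$, and everyone follows the protocol. Let $R=\mathcal H_0\setminus A$, and consider two scenarios:

- In scenario 0, the workers in $R$ label with $h_0$, and the honest set is $R\cup A$.
- In scenario 1, the workers in $R$ label with $h_1$, and the honest set is $R\cup A'$.

Both are realizable and have the prescribed honest input distributions.

Couple the executions by using the same $s$ inputs per worker and the same internal randomness. They return the same predictor unless a worker in $R$ draws an input in $E$. That event has probability at most $s\mu_R(E)$.

For any prediction $a$ and distinct labels $y,y'$, we have $\ell(a,y)+\ell(a,y')\ge b$. Hence the two risks of any one predictor sum to at least $b\mu_A(E)/m$. Since $\mu_A(E)\le f$, the two expected risks sum to at least

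$$\frac bm\,\mu_A(E)\big(1-s\mu_R(E)\big)\ge\frac bm\big(\mu_A(E)-fs\,\mu_R(E)\big)=b\,U_{fs}.$$

One of them is at least half of this.

In the last case of the lemma, choose $A$ and $E$ with $\mu_A(E)=f$ and $\mu_R(E)=0$. The executions then coincide almost surely, for any number of samples. ∎

### B.2 Proof of Lemma 3.1

Theorem 1.1 of Feldman et al. (2012) states the following, for every constant $\xi>0$. Given labeled points of a Boolean cube such that some conjunction agrees with a $1-\xi$ fraction of them, it is NP-hard to find a halfspace that agrees with a $\frac12+\xi$ fraction.

Given $n$ such points, let each worker's distribution be concentrated on one of them. At most $f$ points disagree with the conjunction, so some $n-f$ workers form a valid honest set. An algorithm with the stated guarantee has expected agreement at least

$$(1-\xi)\left(\tfrac12+3\xi\right)\ge\tfrac12+2\xi$$

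on all $n$ points. Agreement is at most $1$, so it reaches $\frac12+\xi$ with probability at least $\xi$. Repeating the algorithm and keeping the best halfspace solves the NP-hard problem in randomized polynomial time. ∎

### B.3 Proof of Lemma 3.2

Worker $i$ is unanimous at $x$, so $\hat h(x)$ is the label of some unanimous worker $k\in S$. Since $i\in S$, this label equals $h_{ki}(x)$. Since $k\in S$, we have $h_{ki}(x)=h_{ik}(x)=y$. ∎

### B.4 Proof of Theorem 3.3

We work on $\mathcal G_1$. If $i$ and $j$ are honest, then $\frac12(\mathcal L_i(h_{ij})+\mathcal L_j(h_{ij}))\le\eta$. Both risks are at most $2\eta$, so neither worker vetoes.

Every removal in Step 3 therefore takes at least one adversary and at most one honest worker. The set $A=\mathcal H\setminus S$ thus has size at most $f$.

Let $i\in\mathcal H\cap S$. It vetoed no $h_{ij}$ with $j\in S$, so $\mathcal L_i(h_{ij})\le4\eta$ for all such $j$, whether or not $j$ is honest. Lemma 3.2 and a union bound give

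$$\mathcal L_i(\hat h)\le\sum_{j\in S}\mathcal L_i(h_{ij})\le4n\eta=\varepsilon .$$

This proves Part 1.

For Part 2, let $E=\{x:\hat h(x)\ne h^*(x)\}$. We have just shown that $\mu_{\mathcal H\setminus A}(E)\le m\varepsilon$. Hence

$$\mathcal L_{\mathcal H}(\hat h)=\frac{\mu_A(E)-M\mu_{\mathcal H\setminus A}(E)}m+(1+M)\frac{\mu_{\mathcal H\setminus A}(E)}m\le U_M+(1+M)\varepsilon .\qquad∎$$

## C Proofs of the Results in Section 4

Throughout, $u\in\{0,1\}^n$ is the indicator vector of the adversarial workers, so $\|u\|^2=f$.

### C.1 Proof of Lemma 4.2

**Termination.** We always have $|r_{t,i}|\le\Lambda$. A muted worker contributes zero, and $C_t$ is positive and increasing. Step 6 thus ensures that $\sum_{t'\le t}r_{t',i}\le C_t+\Lambda$ for every worker.

Each update has $\sum_ir_{t,i}>\delta$. For the second kind of test, this uses $\sum_iv_i^2=1$. After $t\ge1$ updates, therefore,

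$$t\delta<n(C_t+\Lambda)=\frac{n\ln(nK)}\gamma+\frac{t\delta}2+n\Lambda .$$

Since $\ln(nK)\ge1$, it follows that

$$t<\frac{4n^2\Lambda^2\ln(nK)}{\delta^2}+\frac{2n\Lambda}\delta\le\frac{6n^2\Lambda^2\ln(nK)}{\delta^2}.$$

The algorithm stops by round $T$.

**Honest workers are never muted.** Fix $x$. Every test takes values in $[-\Lambda,\Lambda]$. Its mean under $p_t(x)$ is nonpositive: this is (1) for the first kind, and follows from (2) for the second. Hoeffding's lemma gives

$$\ln\sum_{i,y}p_t(x)(i,y)\,e^{\gamma\psi_t(x,i,y)}\le\frac{\gamma^2\Lambda^2}2 .$$

Unrolling the updates, we obtain for all $(x,i,y)$

$$0\ge\ln p_{t+1}(x)(i,y)\ge-\ln(nK)+\gamma\sum_{t'\le t}\psi_{t'}(x,i,y)-\frac{t\gamma^2\Lambda^2}2 .$$

By the choice of $\gamma$, this reads

$$\sum_{t'\le t}\psi_{t'}(x,i,y)\le\frac{\ln(nK)}\gamma+\frac{t\delta}{4n}. \tag{5}$$

Now work on $\mathcal G_2$, and let $i$ be an honest worker not yet muted. By (b), each $r_{t',i}$ is within $\delta/(4n)$ of the mean of $\psi_{t'}(x,i,y)$ under $\mathcal D_i$. The operator-norm bound covers every possible choice of $v$. Averaging (5) over $\mathcal D_i$ gives $\sum_{t'\le t}r_{t',i}\le C_t$. By induction, worker $i$ is never muted.

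**The final round.** Let $\tau$ be an honest task. The stopping condition and (b) imply

$$\sum_{i\in I_\tau}\mathbb E_i\big[w_\tau(\lambda-\ell(h_\tau(x),y))\big]\le\delta+\frac{\delta}{2n}\le2\delta .$$

If $\tau$ is heavy, combining this with (a) gives (3). Otherwise, the left side of (3) is at most $\Lambda\sum_{i\in I_\tau}\mathbb E_iw_\tau\le\delta$.

The stopping condition also gives $\sum_{i=1}^n\hat V_i\preceq(1+\delta)I$. Every matrix in this sum is positive semidefinite, so the adversarial terms can be dropped. By (b),

$$\sum_{i\in\mathcal H}\mathbb E_iV\preceq\left(1+\delta+\tfrac\delta4\right)I,$$

which proves (4). ∎

### C.2 Proof of Theorem 4.3

**The scheme.** Take one task for each $i\le j$, with $I_\tau=\{i,j\}$ and weights

$$w_\tau(p,i,y)=\sum_{k\ne y}p(j,k),\qquad w_\tau(p,j,y)=\sum_{k\ne y}p(i,k).$$

Set

$$\lambda=\tfrac12,\qquad V(p,i,y)=(2q-e_i)(2q-e_i)^\top,\qquad\Lambda=5 .$$

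The bound on $V$ holds because $\|2q-e_i\|^2\le4\|q\|^2+1\le5$.

For $i\ne j$, the left side of (1) equals

$$\sum_{y\ne k}p(i,y)\,p(j,k)\,\big(1-\mathbf 1\{a\ne y\}-\mathbf 1\{a\ne k\}\big).$$

For $i=j$, it is half of this expression. Each term is nonpositive, since $a$ cannot equal both $y$ and $k$. Condition (2) holds with equality:

$$\sum_iq_i(2q-e_i)(2q-e_i)^\top=4qq^\top-2qq^\top-2qq^\top+\operatorname{diag}(q)=\operatorname{diag}(q).$$

**The classifier.** Let $\varphi(z)=\min\{1,2z^2\}$. On $[0,\infty)$, this function is nondecreasing and $2\sqrt2$-Lipschitz. We claim that

$$\sum_y\big(1-\varphi(1-\bar p_y)\big)\le1 .$$

Suppose that $r\ge1$ terms are positive. Over these labels, $\sum(1-\bar p_y)\ge r-1$. By Cauchy–Schwarz, the sum in the claim is at most

$$r-\frac{2(r-1)^2}r=1-\frac{(r-1)(r-2)}r\le1 .$$

We can therefore let $\hat h(x)$ output each label $y$ with probability at least $1-\varphi(1-\bar p_y)$, where $p=p(x)$ is the final guess. The remaining probability is assigned arbitrarily.

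**The risk.** For an example $(x,y)$, put

$$\sigma=\sum_{j\in\mathcal H}\sum_{k\ne y}p(j,k),\qquad\beta=u^\top q .$$

Then $1-\bar p_y\le\beta+\sigma$, and so

$$\Pr[\hat h(x)\ne y]\le\varphi(\beta+\sigma)\le2\beta^2+2\sqrt2\,\sigma . \tag{6}$$

For honest $i$ we have $u^\top e_i=0$, hence $u^\top Vu=4\beta^2$. By (4),

$$\sum_{i\in\mathcal H}\mathbb E_i\,2\beta^2\le(1+2\delta)\frac f2 . \tag{7}$$

For honest $i$, the weights $w_\tau(p,i,y)$ of the honest tasks sum to $\sigma$. There are at most $m^2$ honest tasks. Summing (3) over them and using $\sigma\le1$ gives

$$\left(\tfrac12-\eta\right)\sum_{i\in\mathcal H}\mathbb E_i\sigma\le\sum_{i\in\mathcal H}\mathbb E_i[\sigma c]+2\delta m^2\le m\cdot\mathrm{opt}+2\delta m^2 . \tag{8}$$

Combining (6), (7) and (8), with $4\sqrt2\le6$ and $f\le m$, we obtain

$$\mathcal L_{\mathcal H}(\hat h)\le\frac f{2m}+\delta+\frac{6\,(\mathrm{opt}+2\delta m)}{1-2\eta}.$$

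The choice $\delta=\varepsilon(1-2\eta)/(13n)$ proves the bound. The overhead is polynomial by Appendix A. ∎

### C.3 Proof of Theorem 4.4

**Bounded losses.** For each loss, we specify a set of allowed predictions and a minimizer $a(\bar p)$ of $\sum_y\bar p_y\ell(a,y)$ over that set. We check in each case that

$$\ell(a(\bar p),y)\le\bar p_{-y}/\bar p_y . \tag{9}$$

- *Classification error.* Take $\Lambda=1$, and let $a(\bar p)$ be a most likely label. It errs on $y$ only if $\bar p_y\le\bar p_{-y}$, which gives (9).

- *Squared loss.* Clip the base learner's predictions to $[-1,1]$, which cannot increase their loss. Take $\Lambda=4$ and $a(\bar p)=\bar p_+-\bar p_-$. Its loss is $4\bar p_{-y}^2$, and (9) follows from $4\bar p_+\bar p_-\le1$.

- *Cross-entropy.* Let $\alpha=\varepsilon/4$ and clip predicted probabilities to $[\alpha,1-\alpha]$. Work with the shifted loss $\ell(a,y)=\ln((1-\alpha)/a_y)$, where $a_y$ is the probability given to $y$, and take $\Lambda=\ln(1/\alpha)$. The shifted loss of a clipped prediction is at most the cross-entropy of the unclipped one, so the base learner remains $(c,\eta)$-accurate. By convexity, $a(\bar p)$ is the clipped version of $\bar p$. Its shifted loss is at most $\ln(1/\bar p_y)\le\bar p_{-y}/\bar p_y$. Undoing the shift at the end costs $-\ln(1-\alpha)\le\varepsilon/2$.

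**The scheme.** Take one task for each ordered pair $(i,j)$. It uses the positive examples of $i$ and the negative examples of $j$, with weights

$$w_\tau(p,i,+)=\frac{p(j,-)}{\bar p_-},\qquad w_\tau(p,j,-)=\frac{p(i,+)}{\bar p_+}.$$

All its other weights are zero. Set

$$\lambda(p,y)=\ell(a(\bar p),y),\qquad V(p,i,y)=\lambda(p,y)\operatorname{diag}\left(\frac{p(j,-y)}{\bar p_{-y}}\right)_{j\in[n]} .$$

Clearly $0\preceq V\preceq\Lambda I$. The left side of (1) equals

$$\frac{p(i,+)\,p(j,-)}{\bar p_+\bar p_-}\sum_y\bar p_y\big(\ell(a(\bar p),y)-\ell(a,y)\big),$$

which is nonpositive by the choice of $a(\bar p)$. The left side of (2) is diagonal. By (9), its $j$-th entry is

$$\sum_y\frac{\bar p_y\,\lambda(p,y)}{\bar p_{-y}}\,p(j,-y)\le\sum_yp(j,-y)=q_j .$$

**The risk.** Let $\hat h(x)=a(\bar p)$, with $p=p(x)$ the final guess. Its loss on $(x,y)$ is $\lambda(p,y)$. For an example of an honest worker, the weights of the honest tasks sum to

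$$\omega:=\sum_{j\in\mathcal H}\frac{p(j,-y)}{\bar p_{-y}}\in[0,1],$$

and $u^\top Vu=(1-\omega)\lambda$. Summing (3) over the $m^2$ honest tasks and applying (4) gives

$$m\,\mathcal L_{\mathcal H}(\hat h)=\sum_{i\in\mathcal H}\mathbb E_i[\omega\lambda]+\sum_{i\in\mathcal H}\mathbb E_i[u^\top Vu]\le m(\mathrm{opt}+\eta)+2\delta m^2+(1+2\delta)f .$$

Divide by $m$ and take $\delta=\varepsilon/(8n)$. The terms involving $\delta$ total at most $\varepsilon/2$. The remaining $\varepsilon/2$ covers the shift of the cross-entropy, and the overhead is polynomial by Appendix A. ∎
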